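# A LINEAR PROOF OF THE EXACT IMPROVEMENT CRITERION FOR GEOMETRIC CONSENSUS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Geometric pooling merges a teacher's predictions under two prompts into one distillation target. The main theorem of *View-Decomposed On-Policy Distillation* states that pooling lowers the expected error exactly when a mean correction exceeds a curvature cost. We prove it by writing the error change, the correction, and the cost as linear functions of one vector. The proof uses no auxiliary lemma, calculus, or convexity. It needs only a first moment of the logit shift, where the original assumes a second, and this condition is necessary for the expected error to be finite. We also shorten the proof of that paper's other theorem, an exact minimax formula, by replacing its two hardest steps with one differential inequality.

## 1 INTRODUCTION

On-policy distillation fits a student model to a teacher's predictions along the student's own outputs. These predictions can depend on how the prompt is worded. Anonymous (2026), called the *source paper* below, therefore queries the teacher under two prompts and takes the geometric mean of the results.

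The main theoretical result of the source paper, its Theorem 1, determines when this pool beats the original prediction. The proof expands a log-partition function. It then justifies taking expectations through a curvature lemma for exponentially tilted distributions. We show that it is enough to know that both the pool and the original prediction sum to one.

This paper contributes the following:

- **A linear proof of the main theorem.** The complete argument, in Appendix A.1, consists of a sign observation and three inner products.
- **The exact moment condition.** A finite first moment suffices. Without it, the cost and the expected error are both infinite.
- **A shorter proof of the minimax theorem.** We recover the source paper's Theorem 8 from the AM–GM inequality and the log-concavity of the logistic density.

## 2 RELATED WORK

**Pooling and divergence identities.** KL decompositions for logarithmic pools appear in Heskes (1997), and Pfau (2025) gives the Bregman version of the bias–variance decomposition. Before expectations are taken, the improvement criterion is an instance of the three-point identity of Chen & Teboulle (1993). The closest recent treatment is Dymetman (2026a; 2026b, Appendix C), who writes a difference of KL divergences as the mean of a log-ratio and evaluates it through the log-partition function. We start from the same log-ratio and claim no novelty for this algebra.

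**Control of the normalizer.** The source paper bounds the cost by an integral of tilted variances. Agliari et al. (2026, Section 2.2) record this representation and the classical formula for symmetrized KL. The latter, together with Gibbs' inequality, would also give integrability. We need only the more basic fact that a log-normalizer moves no further than the largest logit change. This fact is familiar from the exponential mechanism (McSherry & Talwar, 2007), and we prove it in one sentence.

**Information radius and transport.** Hasenclever & Scholz (2013, Proposition 8) show that, among $2\times2$ tables with a fixed odds ratio, uniform margins maximize mutual information. Through the redundancy–capacity theorem, this is the extremal fact behind the minimax formula. We use neither result. Our argument adapts the equal-mass parametrization in the transport proof of the Prékopa–Leindler inequality (Henstock & Macbeath, 1953; see Gardner, 2002). The estimator and the two-point lower bound are those of the source paper.

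## 3 PRELIMINARY STUDY

**Motivation.** We first identify what the existing proofs establish beyond what their theorems require.

**Observation 1: Curvature serves only to prove integrability.** The source paper's Lemma 3 differentiates a log-partition function twice, bounds each tilted variance by a range, and bounds the range by a projected norm. Its main theorem uses the resulting estimate only to show that the cost is finite. A linear bound would serve as well.

**Observation 2: The minimax formula needs only a bound on the radius.** Steps 3 and 4 of the source paper's Appendix D.9 show that the KL radius of a logit interval does not increase as its center moves away from zero. The theorem requires only a comparison with the centered interval.

## 4 METHOD

**Overview.** We fix the notation and state the results. Appendix A contains the complete proofs, none of which relies on a cited result.

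### 4.1 Two views at a fixed prefix

Fix $d\ge2$, logits $z_0\in\mathbb R^d$, and a strictly positive probability vector $p^\star$. Let $\delta$ be a random vector in $\mathbb R^d$ whose coordinates sum to zero. The two teacher views and their normalized pool are

$$p_0=\operatorname{softmax}(z_0),\qquad p_T=\operatorname{softmax}(z_0+\delta),\qquad r_a=\frac{\sqrt{p_{0,a}\,p_{T,a}}}{Z},$$

where $Z=\sum_a\sqrt{p_{0,a}\,p_{T,a}}$. Logarithms are natural and act coordinatewise, and $\mathbf 1$ is the all-ones vector. Write

$$D_{\mathrm{KL}}(p\|q)=\langle p,\log p-\log q\rangle,\qquad \mathcal E(q)=D_{\mathrm{KL}}(p^\star\|q).$$

### 4.2 Improvement of the pooled target

**Theorem 1 (Exact improvement criterion).** *Suppose $\mathbb E\|\delta\|_2<\infty$, and put*

$$\mu=\mathbb E\delta,\qquad \mathcal G=\tfrac12\langle p^\star-p_0,\mu\rangle,\qquad \mathcal C=\mathbb E D_{\mathrm{KL}}(p_0\|r).$$

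*Then $r=\operatorname{softmax}(z_0+\delta/2)$, both $\mathcal C$ and $\mathbb E\mathcal E(r)$ are finite, and*

$$\mathbb E\mathcal E(r)-\mathcal E(p_0)=\mathcal C-\mathcal G.$$

*In particular, $\mathbb E\mathcal E(r)<\mathcal E(p_0)$ if and only if $\mathcal G>\mathcal C$.*

*Proof sketch.* Normalization makes $\log r-\log p_0$ integrable. The error change, $\mathcal C$, and $\mathcal G$ are the inner products of its mean with $-p^\star$, $-p_0$, and $p^\star-p_0$. See Appendix A.1. □

The source paper assumes $\mathbb E\|\delta\|_2^2<\infty$, which implies our hypothesis. Theorem 1 therefore contains its main theorem in full.

**Proposition 2 (Necessity of the first moment).** *If $\mathbb E\|\delta\|_2=\infty$, then $\mathbb E D_{\mathrm{KL}}(p_0\|r)=\mathbb E\mathcal E(r)=\infty$.*

Appendix A.2 gives the proof.

### 4.3 Risk under shared bias

Now let $d=2$ and $p^\star=\operatorname{softmax}(z^\star)$. Suppose the views coincide, with $p_0=p_T=\operatorname{softmax}(z^\star+b)$ for some $z^\star,b\in\mathbb R^2$. Define

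$$\mathfrak R(B)=\inf_{\widehat p}\ \sup_{z^\star,\,b:\ |b_1-b_2|\le B}\ \mathbb E D_{\mathrm{KL}}\big(p^\star\,\|\,\widehat p(p_0,p_T)\big),$$

where the estimator $\widehat p$ may be randomized.

**Theorem 3 (Exact minimax risk; Theorem 8 of the source paper).** *For every $B\ge0$,*

$$\mathfrak R(B)=\frac B2\tanh\frac B2-\log\cosh\frac B2 .$$

*Hence $\mathfrak R(B)=B^2/8+O(B^4)$ as $B\to0$, while $Z=1$ for every observation.*

*Proof sketch.* The observation confines the ideal logit to an interval of length $2B$. Predict the logit at which the two endpoints incur equal loss, and grow the interval outward from it while keeping the losses equal. At any given length, the common loss grows fastest for the interval symmetric about zero, which also gives the lower bound. See Appendices A.3 and A.4. □

## 5 COMPARISON OF PROOFS

Table 1 lists what each proof uses, including the contents of its supporting lemmas.

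Table 1: **Ingredients of the proofs.** Equation numbers refer to the source paper.

| Task | Source paper | This paper |
|---|---|---|
| Main theorem: integrability | Tilted family, two derivatives, integral remainder, variance bound, Cauchy–Schwarz (26–32, 55) | One probability vector cannot exceed another in every coordinate |
| Main theorem: identity | Log-partition expansion (53, 54, 56) | Three inner products |
| Main theorem: hypothesis | Second moment | First moment |
| Minimax theorem: worst observation | Location of the secant logit, derivative of the radius, hyperbolic ratio bounds, reflection (83–90) | One differential inequality |

> **Takeaway.** The algebra of the main theorem was already short, and the saving there is the removal of all the analysis supporting it. For the minimax theorem, the central argument is replaced.

## 6 CONCLUSION

The improvement criterion follows from normalization and linearity of expectation, and it holds whenever the expected error is finite. The minimax formula rests on the symmetry and log-concavity of the logistic density. Curvature estimates remain useful for the source paper's quantitative bounds on $\mathcal C$, which we do not revisit.

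## AI USE STATEMENT

An AI model produced the arguments and text of this paper. The proofs have not been formally verified.

## REFERENCES

Elena Agliari, Adriano Barra, Andrea Ladiana, Andrea Lepre, and Diego Pallara. Guerra interpolation and optimal transport: Kantorovich bounds, Brenier maps and the replicon. *arXiv:2611.18373*, 2026.

Anonymous. View-decomposed on-policy distillation for robust reasoning in large language models. Under review for ICLR 2027, 2026.

Gong Chen and Marc Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM Journal on Optimization*, 3(3):538–543, 1993.

Marc Dymetman. Exponential families from a single KL identity. *arXiv:2604.28036*, 2026a.

Marc Dymetman. Binary rewards and reinforcement learning: Fundamental challenges. *arXiv:2605.02375*, 2026b.

Richard J. Gardner. The Brunn–Minkowski inequality. *Bulletin of the American Mathematical Society*, 39(3):355–405, 2002.

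Dirk Hasenclever and Markus Scholz. Comparing measures of association in 2x2 probability tables. *arXiv:1302.6161*, 2013.

Ralph Henstock and A. M. Macbeath. On the measure of sum-sets (I): The theorems of Brunn, Minkowski, and Lusternik. *Proceedings of the London Mathematical Society* (3), 3:182–194, 1953.

Tom Heskes. Selecting weighting factors in logarithmic opinion pools. In *Advances in Neural Information Processing Systems*, volume 10, 1997.

Frank McSherry and Kunal Talwar. Mechanism design via differential privacy. In *IEEE Symposium on Foundations of Computer Science*, 2007.

David Pfau. A generalized bias-variance decomposition for Bregman divergences. *arXiv:2511.08789*, 2025.

## A PROOFS

### A.1 The improvement criterion

*Proof of Theorem 1.* As a function of $a$, $\sqrt{p_{0,a}\,p_{T,a}}$ is proportional to $e^{z_{0,a}+\delta_a/2}$. Hence $r=\operatorname{softmax}(z_0+\delta/2)$, and

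$$h:=\log r-\log p_0=\tfrac12\delta+\kappa\mathbf 1$$

for a random scalar $\kappa$. We have $|\kappa|\le\frac12\|\delta\|_2$: otherwise the coordinates of $h$ would be all positive or all negative, and $r$ and $p_0$ could not both sum to one. Thus $h$ is integrable, and

$$\mathbb E\mathcal E(r)-\mathcal E(p_0)=-\langle p^\star,\mathbb Eh\rangle,\qquad \mathcal C=-\langle p_0,\mathbb Eh\rangle,\qquad \mathcal G=\langle p^\star-p_0,\mathbb Eh\rangle .$$

The first two equalities follow from the definition of $D_{\mathrm{KL}}$, and the third from $\langle p^\star-p_0,\mathbf 1\rangle=0$. The first quantity is the second minus the third. □

### A.2 Necessity of the first moment

*Proof of Proposition 2.* Let $p$ be $p_0$ or $p^\star$, and suppose $\mathbb E D_{\mathrm{KL}}(p\|r)<\infty$. Then $\sum_a p_a\,\mathbb E[-\log r_a]<\infty$. Since $p_a>0$ and $-\log r_a\ge0$, each $\log r_a$ is integrable, and so is $h=\log r-\log p_0$. The coordinates of $\delta$ sum to zero, so $\delta_a=2h_a-\frac2d\sum_jh_j$. Hence $\delta$ is integrable. □

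### A.3 Intervals with equal endpoint losses

Put

$$\sigma(s)=\frac1{1+e^{-s}},\qquad \pi_s=(\sigma(s),1-\sigma(s)),\qquad v(s)=\sigma'(s)=\frac1{4\cosh^2(s/2)} .$$

The function $v$ is positive and even. It is log-concave because $(\log v)'(s)=-\tanh(s/2)$ is decreasing.

Let $D(\theta,k)=D_{\mathrm{KL}}(\pi_\theta\|\pi_k)$. Then $D(k,k)=0$ and

$$\partial_\theta D(\theta,k)=v(\theta)\left[\log\frac{\sigma(\theta)}{1-\sigma(\theta)}-\log\frac{\sigma(k)}{1-\sigma(k)}\right]=(\theta-k)\,v(\theta).\tag{1}$$

In particular,

$$L(B):=D(\pm B,0)=\int_0^B s\,v(s)\,ds=\frac B2\tanh\frac B2-\log\cosh\frac B2 .\tag{2}$$

**Lemma 4 (The centered interval has the largest loss).** *Let $k\in\mathbb R$ and $X,Y>0$. If $D(k+X,k)=D(k-Y,k)=C$, then $C\le L\big(\frac{X+Y}2\big)$.*

*Proof.* Consider $x\mapsto D(k+x,k)$ on $[0,X]$ and $y\mapsto D(k-y,k)$ on $[0,Y]$. Both run from $0$ to $C$. By (1) and the evenness of $v$, their derivatives are $x\,v(x+k)$ and $y\,v(y-k)$, which are positive except at zero. Their inverses $x(c)$ and $y(c)$ are therefore continuous on $[0,C]$ and differentiable on $(0,C)$, where

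$$x'\,x\,v(x+k)=1,\qquad y'\,y\,v(y-k)=1 .$$

Let $m=(x+y)/2$, which is also the midpoint of $x+k$ and $y-k$. Apply AM–GM to $m'$ and to $m$, and log-concavity to $v(m)$:

$$\frac{d}{dc}L(m)=m'\,m\,v(m)\ \ge\ \sqrt{x'y'}\,\sqrt{xy}\,\sqrt{v(x+k)\,v(y-k)}=1 .$$

Since $L(m(0))=0$ and $m(C)=(X+Y)/2$, the mean value theorem gives the claim. □

### A.4 The minimax risk

*Proof of Theorem 3.* Put $\theta=z_1^\star-z_2^\star$ and $t=\theta+b_1-b_2$. Then $p^\star=\pi_\theta$ and $p_0=p_T=\pi_t$, so $Z=1$. The estimator observes $t$, and the admissible pairs are exactly those with $|\theta-t|\le B$. If $B=0$, the output $\pi_t$ has zero loss. Assume $B>0$.

**Step 1: upper bound.** Output $\pi_k$, where

$$k=\frac{\int_{t-B}^{t+B}s\,v(s)\,ds}{\int_{t-B}^{t+B}v(s)\,ds}\in(t-B,\,t+B).$$

This is a continuous function of $t$. By (1),

$$D(t+B,k)-D(t-B,k)=\int_{t-B}^{t+B}(s-k)\,v(s)\,ds=0 .$$

Lemma 4, with $X=t+B-k$ and $Y=k-t+B$, bounds this common endpoint loss by $L(B)$. By (1), $D(\theta,k)$ increases as $\theta$ moves away from $k$. Every admissible $\theta$ therefore has loss at most $L(B)$.

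**Step 2: lower bound.** The observation $t=0$ is compatible with both $\theta=B$ and $\theta=-B$. Since $\pi_B$ and $\pi_{-B}$ average to $(\frac12,\frac12)$, every output $Q=(Q_1,Q_2)$ satisfies

$$\tfrac12D_{\mathrm{KL}}(\pi_B\|Q)+\tfrac12D_{\mathrm{KL}}(\pi_{-B}\|Q)=L(B)-\tfrac12\log(4Q_1Q_2)\ \ge\ L(B),$$

with value $+\infty$ if $Q_1Q_2=0$. Averaging over the estimator's randomness shows that one of the two risks is at least $L(B)$.

Thus $\mathfrak R(B)=L(B)$. Substituting $v(s)=\frac14+O(s^2)$ into (2) gives $L(B)=B^2/8+O(B^4)$. □
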